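\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bxi}{\boldsymbol\xi}

\title{Strictly Monotone Mean-Field FBS$\Delta$Es with Bounded Common Shocks:\\
Sharp Worst-Case Rates of Finite-Dimensional Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear mean-field forward--backward stochastic difference equations, Riccati
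decoupling replaces the population law by its mean. We determine how many
statistics are needed to replace it in a class of nonlinear systems. The systems
are fully coupled and time-homogeneous on an infinite horizon, with Lipschitz,
strictly monotone coefficients. The common shock is a bounded,
finite-dimensional, mean-square nonexpansive Markov chain. Suppose that the
individual innovations are Gaussian, the diffusion is bounded and uniformly
elliptic, and the initial law on $\R^n$ is sub-Gaussian. After $r$ steps, $r$
randomly drawn generalized moments determine the conditional law up to an error
$C\exp(-cr^{1+1/n})$ along every shock history. A closed recursion for these
moments reproduces the solution to the same order in mean square, uniformly in
time. The exponent is optimal for the class: in each dimension there is a
first-moment system with a scalar shock for which no $r$ continuous statistics
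achieve a better one. The worst-case number of statistics needed for accuracy
$\varepsilon$ is therefore of order $(\log(1/\varepsilon))^{n/(n+1)}$. For
general sub-Gaussian innovations, with bounded diffusion and pathwise
contractive law dynamics, the worst-case order is $\log(1/\varepsilon)$, and
binary innovations attain it.
\end{abstract}

\section{Introduction}
Forward--backward stochastic difference equations (FBS$\Delta$Es) are the
optimality systems of discrete-time stochastic control and games. Their
solvability theory descends from the monotonicity method of Hu and
Peng~\cite{HP} and the bridges of Yong~\cite{Yong}. Niu et al.~\cite{Niu}
treated nonlinear FBS$\Delta$Es under domination--monotonicity conditions, and
Zheng, Meng and Tang~\cite{ZMT} added interactions through first moments.
Infinite horizons are studied by Chen and Zhang~\cite{CZ} and, with law
dependence, by Wang~\cite{Wang}.

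The linear theory gives more than solvability. Two Riccati equations express the
solution through the individual state and its mean, and the mean obeys a
recursion of its own~\cite{ELN}. The nonlinear theorem of~\cite{ZMT} has no such
counterpart. That paper notes that the Riccati mechanism breaks down for
nonlinear coefficients, and it leaves aside feedback representations, common
noise, law dependence and infinite horizons. The obstruction is present even
when the coefficients see only first moments, because tomorrow's mean depends on
today's entire law. With common noise this law keeps moving at random. We ask
how many numbers must be carried in its place to reproduce the solution with a
prescribed accuracy.

In economics this is the question of approximate aggregation, raised by the
computations of Krusell and Smith~\cite{KS}. Moll and Ryzhik~\cite{MR} stress
that coupling through a few moments does not make the master equation
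finite-dimensional. Chipeniuk, Katz and Walker~\cite{CKW} relate aggregation to
the near-linearity of savings rules. Reiter~\cite{Reiter} finds numerically that
models linearized in the aggregate variables admit small and very accurate
reductions. Lasry, Lions and Seeger~\cite{LLS} obtain exact reductions of
deterministic mean field games with special structure. Agram, Hmioui and
Rems~\cite{AHR} prove a neural approximation theorem for conditional laws. We
know of no earlier work that identifies the optimal accuracy of an
$r$-dimensional reduction for a nonlinear class with common noise.

Two elementary reductions are available. A stable system forgets its past, so
the last $r$ shocks give a mean-square error of order $e^{-cr}$; this is the
fading memory principle~\cite{BC}. Gaussian innovations make the densities
analytic, so an expansion in $r$ basis functions on $\R^n$ gives
$e^{-cr^{1/n}}$. We show that the optimal exponent is the product of $r$ and
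$r^{1/n}$. The results below assume Lipschitz, strictly monotone coefficients,
bounded nonexpansive common shocks, bounded diffusion and sub-Gaussian initial
laws. In (N1)--(N3) the innovations are Gaussian and the diffusion is uniformly
elliptic.
\begin{itemize}
\item[(N1)] \emph{Moments determine the law.} On the laws reachable after $r$
steps, $r$ integrals of random test functions determine the law, in a
H\"older-stable way, up to $C\exp(-cr^{1+1/n})$ (Theorem~\ref{thm:main}). The
test functions do not depend on the coefficients. Neither differentiability nor
small shocks are required.
\item[(N2)] \emph{A closed feedback system.} An $r$-dimensional recursion driven
by the common shock reproduces the forward and backward states to the same
order in mean square, uniformly in time (Theorem~\ref{thm:closure}).
\item[(N3)] \emph{Optimality in every dimension.} For each $n$, an explicit
fully coupled first-moment system has a matching lower bound, valid for all
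continuous statistics (Theorem~\ref{thm:lower}). The metric entropy bound behind
(N1) is also attained.
\item[(N4)] \emph{Dependence on the innovations.} For general sub-Gaussian
innovations and pathwise contractive law dynamics the rate is $e^{-cr}$. It
cannot be improved for binary innovations, even when $n=1$
(Theorem~\ref{thm:binary}).
\end{itemize}
Table~\ref{tab:scope} compares the resulting dimensions.

\begin{table}[t]
\centering\small
\caption{Number of aggregate state variables for accuracy $\varepsilon$.}
\label{tab:scope}
\begin{tabular}{lll}
\hline
Reduction & Setting & Order\\
\hline
Riccati equations~\cite{ELN} & Linear systems & $n$ (exact)\\
Basis expansion & Gaussian innovations & $(\log(1/\varepsilon))^{n}$\\
Truncated shock history & Exponential forgetting & $\log(1/\varepsilon)$\\
Theorems~\ref{thm:main}--\ref{thm:lower} & Monotone, Gaussian, elliptic &
$(\log(1/\varepsilon))^{n/(n+1)}$, sharp\\
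Theorem~\ref{thm:binary} & Monotone, pathwise contractive &
$\log(1/\varepsilon)$, sharp\\
\hline
\end{tabular}
\end{table}

Several tools are borrowed. Decoupling fields for monotone systems with common
noise were constructed in continuous time by Ahuja, Ren and Yang~\cite{ARY}.
Iterated coverings based on smoothing, and entropy bounds for driven systems,
come from the theory of attractors~\cite{EMZ,CV}. Generic projections go back to
Ma\~n\'e~\cite{Mane}, and their quantitative random form to Hunt and
Kaloshin~\cite{HK}. The use of Borsuk's theorem against continuous encodings
follows DeVore, Howard and Micchelli~\cite{DHM}.

The technical point is that monotonicity gives only mean-square estimates,
whereas the covering argument needs a weighted total variation estimate along
every shock history. We bridge this gap by proving that the feedback is
Lipschitz for the $1$-Wasserstein distance and that mean-square forgetting
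forces pathwise confinement. A continuum of shock values can make the set of
long-run laws infinite-dimensional, and the rate comes from balancing spatial
resolution against the length of the resolved history. The lower bounds come
from nonlinear systems whose response matrices can be computed exactly.

Section~\ref{sec:formulation} fixes the model, and Section~\ref{sec:results}
states the theorems. The upper bounds are proved in Section~\ref{sec:proofs} and
the lower bounds in Section~\ref{sec:extremal}. Sections~\ref{sec:scope}
and~\ref{sec:conclusion} contain the limitations and the conclusion.

\section{System Formulation and Hypotheses}\label{sec:formulation}
A complete probability space carries three independent objects: an initial
$\sigma$-field $\F_{-1}$, i.i.d.\ individual innovations $w_k\in\R^d$, and
i.i.d.\ common innovations $e_k$ with values in a standard Borel space, $k\ge0$.
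Throughout, $w_0$ is centered, has identity covariance, and is sub-Gaussian.
The last condition means that $\|w_0\|_{\rm sg}<\infty$ for the Orlicz norm
\[
\|X\|_{\rm sg}=\inf\{D>0:\E\exp(|X|^2/D^2)\le2\}.
\]
Put $\F_k=\F_{-1}\vee\sigma(w_j,e_j:j\le k)$ and $\G_k=\sigma(e_j:j\le k)$, with
$\G_{-1}$ trivial. A sequence is adapted if its $k$th term is
$\F_{k-1}$-measurable. The common shock lies in a compact set $\Xi\subset\R^q$
and evolves by $\xi_{k+1}=G(\xi_k,e_k)$, where $G$ is measurable and $\xi_0$ is
deterministic.

Matrices carry the Frobenius norm. We write $\mathcal P_2$ for the laws with
finite second moment, $W_1,W_2$ for the Wasserstein distances, and
$\|\mu\|_2=W_2(\mu,\delta_0)$. A hat denotes the difference between an unbarred
and a barred quantity. The positive constants $C,c$ may change between lines.
They never depend on time or on the dimension $r$ of a reduction.

\subsection{Coupled mean-field recursion}
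Given $x_0\in L^2(\F_{-1};\R^n)$, we seek adapted $\R^n$-valued sequences with
\begin{equation}\label{eq:system}
\begin{cases}
x_{k+1}=b(\xi_k,\theta_k,m_k)+\sigma(\xi_k,\theta_k,m_k)w_k,\\
y_k=-f(\xi_k,\theta_k,m_k),\qquad k\ge0.
\end{cases}
\end{equation}
Here $\theta_k=(x_k,y'_{k+1},z'_{k+1})$ takes values in
$\mathbb V=\R^n\times\R^n\times\R^{n\times d}$, and
\[
y'_{k+1}=\E[y_{k+1}\mid\F_{k-1}],\qquad
z'_{k+1}=\E[y_{k+1}w_k^\top\mid\F_{k-1}],\qquad
m_k=\mathcal L(\theta_k\mid\G_{k-1}).
\]
The population law is $\mu_k=\mathcal L(x_k\mid\G_{k-1})$. We call the system a
\emph{first-moment system} if the coefficients depend on $m_k$ only through its
mean.

\begin{assumption}\label{ass:lip}
The map $\Gamma=(f,b,\sigma):\Xi\times\mathbb V\times\mathcal P_2(\mathbb V)
\to\mathbb V$ is Lipschitz, with the distance $W_1$ in its last argument.
Moreover, $\E|G(\xi,e_0)-G(\bar\xi,e_0)|^2\le|\xi-\bar\xi|^2$ for all
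$\xi,\bar\xi\in\Xi$.
\end{assumption}

The condition on $G$ holds for i.i.d.\ shocks and for contractive
autoregressions with bounded innovations.

\begin{assumption}[Strict monotonicity]\label{ass:mon}
There are $p_1\ge0$ and $p_2\ge\lambda>0$ with the following property. For
$\xi\in\Xi$ and square-integrable $\Theta=(X,Y,Z)$ and $\bar\Theta$ on any
probability space, put
$\wh\Gamma=\Gamma(\xi,\Theta,\mathcal L(\Theta))
-\Gamma(\xi,\bar\Theta,\mathcal L(\bar\Theta))$. Then
\begin{equation}\label{eq:mon}
\E\Big[\langle\wh\Gamma,\wh\Theta\rangle
+p_1\big(|\wh b|^2+|\wh\sigma|^2-|\wh X|^2\big)
+p_2\big(|\wh f|^2-|\wh Y|^2-|\wh Z|^2\big)\Big]\le-\lambda\E|\wh\Theta|^2 .
\end{equation}
\end{assumption}

\begin{remark}[Relation to the usual conditions]\label{rem:mon}
Condition~\eqref{eq:mon} is a discrete inequality of the bridge type
of~\cite{Yong}. Under Assumption~\ref{ass:lip} it holds in the following cases.

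(a) Suppose $\E\langle\wh\Gamma,\wh\Theta\rangle\le-c\E|\wh\Theta|^2$. Take
$p_1=0$ and $p_2$ small. If $f$ involves neither $z$ nor its law, coercivity in
$(\wh X,\wh Y)$ is enough.

(b) Suppose there is $a<1$ such that, for each pair of arguments, some $Q\ge0$
satisfies
\[
\E\langle\wh\Gamma,\wh\Theta\rangle\le-cQ^2,\quad
\|(\wh b,\wh\sigma)\|\le a\|\wh X\|+CQ,\quad
\|\wh f\|\le a\|(\wh Y,\wh Z)\|+C\|\wh X\|
\]
in $L^2$ norms. This covers Case~A of~\cite{ZMT}, including degenerate
domination matrices, when the two frozen recursions are contractive. Use
$(as+t)^2\le as^2+t^2/(1-a)$, choose $p_1$ small, and then choose $p_2$ small
relative to $p_1$.
\end{remark}

\subsection{Feedback form and reachable laws}
The exact feedback has the law as an argument. It is constructed in
Section~\ref{sec:feedback}.

\begin{proposition}\label{prop:feedback}
Let Assumptions~\ref{ass:lip} and~\ref{ass:mon} hold, and let $\rho<1$ be
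sufficiently close to $1$.

(i) For each $(\xi_0,x_0)$, system~\eqref{eq:system} has exactly one solution
with $\sum_k\rho^{2k}\E(|x_k|^2+|y_k|^2)<\infty$.

(ii) There are maps $\vartheta,B,\Sigma,U$ on
$\Xi\times\R^n\times\mathcal P_2(\R^n)$, Lipschitz with $W_1$ in the last
argument, such that $\theta_k=\vartheta(\xi_k,x_k,\mu_k)$ and
\begin{equation}\label{eq:feedback}
x_{k+1}=B(\xi_k,x_k,\mu_k)+\Sigma(\xi_k,x_k,\mu_k)w_k,\qquad
y_k=U(\xi_k,x_k,\mu_k).
\end{equation}
Thus $\mu_{k+1}=T_{\xi_k}\mu_k$, where $T_\xi\mu$ is the law of
$B(\xi,X,\mu)+\Sigma(\xi,X,\mu)w_0$ for $X\sim\mu$ independent of $w_0$.

(iii) Let $\nu_{k+1}=T_{\xi_k}\nu_k$ be a second flow. Let $X_k(x)$ solve the
forward recursion in~\eqref{eq:feedback} from the point $x$, with the flow
$(\mu_k)$ unchanged. Then, uniformly in the initial data,
\begin{equation}\label{eq:forget}
\|W_2(\mu_k,\nu_k)\|_{L^2}\le C_0\rho^kW_2(\mu_0,\nu_0),\qquad
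\|X_k(x)-X_k(\bar x)\|_{L^2}\le C_0\rho^k|x-\bar x|.
\end{equation}
The admissible $\rho$, the constant $C_0$ and the Lipschitz constants in (ii)
depend on the coefficients only through the constants in the two assumptions.
\end{proposition}

In particular, $(\xi,\mu)\mapsto T_\xi\mu$ is Lipschitz for both $W_1$ and $W_2$.

\begin{assumption}\label{ass:noise}
(i) The map $\Sigma$ is bounded.
(ii) The innovations $w_k$ are standard Gaussian, and
$\Sigma\Sigma^\top\ge\kappa I$ for some $\kappa>0$.
\end{assumption}

Every value of $\Sigma$ is a value of $\sigma$, so it suffices that $\sigma$
satisfy these bounds.

Fix $D>0$ and let $\K_D$ be the set of laws with $\|X\|_{\rm sg}\le D$.
Constants may depend on $D$. Let $\A_0$ be the $W_2$-closure of the set of all
$T_{\xi_{k-1}}\cdots T_{\xi_0}\mu$ with $k\ge0$, $\xi_j\in\Xi$ and
$\mu\in\K_D$. Define
\[
\A_{k+1}=\bigcup_{\xi\in\Xi}T_\xi\A_k,\qquad \A_\infty=\bigcap_{k\ge0}\A_k .
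\]
These sets decrease and are mapped into themselves by every $T_\xi$. Under
Assumption~\ref{ass:noise}(i) they are $W_2$-compact, by
Lemma~\ref{lem:confine}. A solution with $\mu_0\in\K_D$ has $\mu_k\in\A_r$ for
all $k\ge r$, whatever the shocks. We write $\mathcal N(\varepsilon)$ for the
least number of sets of $W_1$-diameter at most $\varepsilon$ that cover
$\A_\infty$.

\begin{definition}\label{def:closure}
An \emph{$r$-dimensional closure} consists of a continuous statistic
$S:\A_\infty\to\R^r$ and Borel maps $H,\wt B,\wt\Sigma,\wt U,\wt M$. Starting
from $s_0=S(\mu_0)$ and $\wt x_0=x_0$, it generates
\begin{equation}\label{eq:reduced}
\begin{aligned}
s_{k+1}&=H(\xi_k,s_k),\\
\wt x_{k+1}&=\wt B(\xi_k,\wt x_k,s_k)+\wt\Sigma(\xi_k,\wt x_k,s_k)w_k,\qquad
\wt y_k=\wt U(\xi_k,\wt x_k,s_k).
\end{aligned}
\end{equation}
Its error is the supremum over $\xi_0\in\Xi$, $\mu_0\in\A_\infty$ and $k\ge0$ of
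\[
\mathcal E_k=\|x_k-\wt x_k\|_{L^2}+\|y_k-\wt y_k\|_{L^2}
+\big\|\E[y_k\mid\G_{k-1}]-\wt M(\xi_k,s_k)\big\|_{L^2}.
\]
The infimum of this error over all $r$-dimensional closures is denoted by
$\mathfrak e_r$.
\end{definition}

This is the form of the Riccati solution of a linear system, in which $s_k$ is
the mean. Some regularity of $S$ is essential, since a Borel map can encode a
whole law in one real number.

\section{Main Results}\label{sec:results}
\subsection{Principal closure statements}
For $l\ge0$ and $v\in\mathbb Z^n$ with $|v|_\infty\le4^l$, let
$t_{l,v}(x)=\prod_{i=1}^n(1-|2^lx^i-v^i|)_+$. With independent standard normal
coefficients $g_{l,v}$, put
\begin{equation}\label{eq:test}
\varphi=\sum_{l,v}4^{-(n+1)l}g_{l,v}\,t_{l,v}.
\end{equation}
Level $l$ contains at most $3^n4^{nl}$ functions, each bounded by $1$ and
$\sqrt n\,2^l$-Lipschitz. Hence
$\E[\|\varphi\|_\infty+\operatorname{Lip}\varphi]<\infty$. Draw independent
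copies $\varphi_1,\varphi_2,\ldots$ once, on a separate probability space, and
define
\[
S_r(\mu)=\Big(\int\varphi_1\,d\mu,\ldots,\int\varphi_r\,d\mu\Big).
\]

\begin{theorem}[Determining moments]\label{thm:main}
Let Assumptions~\ref{ass:lip}--\ref{ass:noise} hold. There are $c>0$ and
$\alpha=\alpha(n)>0$ such that, for almost every sequence $(\varphi_i)$, some
finite $C$ satisfies
\begin{equation}\label{eq:main}
W_2(\mu,\nu)\le C\Big(|S_r(\mu)-S_r(\nu)|_\infty^\alpha
+\exp\big(-cr^{1+1/n}\big)\Big)
\end{equation}
for all $r\ge1$ and all $\mu,\nu\in\A_r$. Moreover,
$\log\mathcal N(\varepsilon)\le C(\log(1/\varepsilon))^{(2n+1)/(n+1)}$ for
$0<\varepsilon\le1/2$.
\end{theorem}

\begin{theorem}[Closed recursion]\label{thm:closure}
Let Assumptions~\ref{ass:lip}--\ref{ass:noise} hold, and fix a sequence
$(\varphi_i)$ satisfying~\eqref{eq:main}. For every $r$ there is a closure with
statistic $S_r$ such that
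\[
\sup_{k\ge0}\mathcal E_k\le C\exp\big(-cr^{1+1/n}\big)
\]
for all $\xi_0\in\Xi$ and all $\mu_0$ in the larger set $\A_r$. In particular,
$\mathfrak e_r\le C\exp(-cr^{1+1/n})$.
\end{theorem}

For an arbitrary initial law in $\K_D$, the closure can therefore be started at
time $r$.

\subsection{Optimality and the role of the innovations}
\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $n\ge1$ there is a fully coupled first-moment system with i.i.d.\
shocks in $[-1,1]$ that satisfies Assumptions~\ref{ass:lip}--\ref{ass:noise}
and has the following properties for all large $D$. For every $r\ge1$,
\[
\mathfrak e_r\ge\exp\big(-Cr^{1+1/n}\big),
\]
and every continuous $S:\A_\infty\to\R^r$ takes the same value at two laws whose
$W_1$-distance is at least $\exp(-Cr^{1+1/n})$. Moreover,
$\log\mathcal N(\varepsilon)\ge c(\log(1/\varepsilon))^{(2n+1)/(n+1)}$ for small
$\varepsilon$.
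\end{theorem}

\begin{theorem}[General innovations]\label{thm:binary}
Let Assumptions~\ref{ass:lip}, \ref{ass:mon} and~\ref{ass:noise}(i) hold.
Suppose also that all $T_\xi$ are $W_1$-contractions with a common constant
$\rho_1<1$. Then~\eqref{eq:main} and the conclusion of
Theorem~\ref{thm:closure} hold with $e^{-cr}$ in place of
$\exp(-cr^{1+1/n})$. There is a fully coupled first-moment system in this class,
with $n=1$ and $w_k=\pm1$, such that $\mathfrak e_r\ge e^{-Cr}$ for all $r\ge1$
and all large $D$.
\end{theorem}

\subsection{Nonlinear mean-field examples}
In both examples the innovations are standard Gaussian, and the shocks satisfy
Assumption~\ref{ass:lip}.

\begin{example}[Buffer adjustment]
Take $d=q=n$ and
\[
b=x-y+\xi,\qquad \sigma=I,\qquad f=-y-F(x,\mu),
\]
where $\mu$ is the $x$-marginal of $m$. This is the Hamiltonian system for a
quadratic adjustment cost and a marginal holding cost $F$. Suppose $F$ is
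Lipschitz, with $W_1$ in $\mu$, and
\[
\E\big\langle F(X,\mathcal L(X))-F(\bar X,\mathcal L(\bar X)),\wh X\big\rangle
\ge c\E|\wh X|^2 .
\]
Then $\E\langle\wh\Gamma,\wh\Theta\rangle\le-c\E|\wh X|^2-\E|\wh Y|^2$. By
Remark~\ref{rem:mon}(a), Theorems~\ref{thm:main} and~\ref{thm:closure} apply,
however large the Lipschitz constant of $F$.
\end{example}

\begin{example}[The saturating system of~\cite{ZMT}]
Let $n=d=q=1$ and write $(m^x,m^y,m^z)$ for the mean of $m$. With the common
shock as drift source and a constant $\delta$, Example~1 of~\cite{ZMT} has the
running coefficients
\[
b=0.7x+\xi-y-z-3m^y-m^z,\quad \sigma=\delta-y-z-m^y,\quad
f=-0.7y-\tanh x-\tanh m^x .
\]
Remark~\ref{rem:mon}(b) applies with $a=0.7$ and
$Q^2=\operatorname{Var}(\wh Y+\wh Z)+|\E(2\wh Y+\wh Z)|^2$. Take $\rho>0.7$.
Iterating the backward equation gives $|y_k|\le20/3$, and the two projections
obey the same bound. Thus $|\Sigma-\delta|\le20$ along every solution, and
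everywhere by continuity. Theorems~\ref{thm:main} and~\ref{thm:closure} apply
when $\delta>20$.
\end{example}

\section{Proofs and Closure Construction}\label{sec:proofs}
\subsection{Construction of the exact feedback}\label{sec:feedback}
\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
\emph{Step 1: a weighted estimate.}
For $\beta\in[1/2,2]$ and a random sequence $u$, write
$\|u\|_\beta^2=\sum_k\beta^{2k}\E|u_k|^2$. Let $\mathcal H_\beta$ be the Hilbert
space of adapted $u=(x_k,y_k)_{k\ge1}$ with finite norm. Given $x_0$ and $u$,
evaluate the coefficients at $(\xi_k,\theta_k,m_k)$. Put
$F_k=b_k+\sigma_kw_k$ and $y_0=-f_0$, and define the residual
\[
\mathcal R(u)_k=(\mathcal R^1_k,\mathcal R^2_k)=(F_{k-1}-x_k,\ y_k+f_k),
\qquad k\ge1 .
\]
Solutions are its zeros. Conditional orthonormality of $1,w_k^1,\ldots,w_k^d$
gives
\begin{gather*}
\E|\wh F_k|^2=\E\big(|\wh b_k|^2+|\wh\sigma_k|^2\big),\qquad
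\E\big(|\wh y'_{k+1}|^2+|\wh z'_{k+1}|^2\big)\le\E|\wh y_{k+1}|^2,\\
\E\langle\wh F_k,\wh y_{k+1}\rangle
=\E\big[\langle\wh b_k,\wh y'_{k+1}\rangle
+\langle\wh\sigma_k,\wh z'_{k+1}\rangle\big].
\end{gather*}
In particular,
$\|\wh{\mathcal R}\|_\beta\le C(\|\wh u\|_\beta+\|\wh x_0\|_{L^2})$.
Apply~\eqref{eq:mon} conditionally on $\G_{k-1}$. Since $p_2\ge\lambda$, we get
\[
\E\Big[\langle\wh f_k,\wh x_k\rangle+\langle\wh F_k,\wh y_{k+1}\rangle
+p_1\big(|\wh F_k|^2-|\wh x_k|^2\big)+p_2\big(|\wh f_k|^2-|\wh y_{k+1}|^2\big)\Big]
\le-\lambda\E\big(|\wh x_k|^2+|\wh y_{k+1}|^2\big).
\]
Substitute $\wh F_k=\wh x_{k+1}+\wh{\mathcal R}^1_{k+1}$ and
$\wh f_k=\wh{\mathcal R}^2_k-\wh y_k$, where $\mathcal R^2_0=0$, and discard the
nonnegative squares of the residuals. With
$V_k=\E[\langle\wh x_k,\wh y_k\rangle+p_1|\wh x_k|^2-p_2|\wh y_k|^2]$, the left
side is at least
\[
V_{k+1}-V_k
+\E\langle\wh{\mathcal R}^1_{k+1},\wh y_{k+1}+2p_1\wh x_{k+1}\rangle
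+\E\langle\wh{\mathcal R}^2_k,\wh x_k-2p_2\wh y_k\rangle .
\]
Multiply by $\beta^{2k}$ and sum over $k\ge0$. If $\wh u\in\mathcal H_\beta$,
the $V$-terms contribute $-V_0+(\beta^{-2}-1)\sum_{k\ge1}\beta^{2k}V_k$. Here
$|V_k|\le C\E|\wh u_k|^2$, and $V_0\le C\E|\wh x_0|^2$ because $p_2>0$. For
$\rho$ close to $1$ and $\beta\in[\rho,1/\rho]$ we obtain
\begin{equation}\label{eq:coercive}
\langle\wh{\mathcal R},\mathcal J\wh u\rangle_\beta
\le-\tfrac\lambda2\|\wh u\|_\beta^2+C\E|\wh x_0|^2,\qquad
\mathcal J(x,y)=\big(\beta^{-2}(y+2p_1x),\ x-2p_2y\big).
\end{equation}
Consequently,
\begin{equation}\label{eq:stability}
\|\wh u\|_\beta\le C\big(\|\wh{\mathcal R}\|_\beta+\|\wh x_0\|_{L^2}\big).
\end{equation}

For fixed $x_0$ and $\beta=\rho$, the residual maps $\mathcal H_\rho$ into
itself. By~\eqref{eq:coercive}, the map
$u\mapsto u+\epsilon\mathcal J^\top\mathcal R(u)$ is a contraction for small
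$\epsilon>0$. Since $\mathcal J$ is invertible, this proves (i).

Let $u$ be the solution from $x_0$, and let $\bar{\mathcal R}$ be the residual
for another initial state $\bar x_0$. Since $\mathcal R(u)=0$, the map
$v\mapsto\bar{\mathcal R}(u+v)$ sends $\mathcal H_{1/\rho}$ into itself. The
same contraction argument gives it a zero. By uniqueness, the difference of the
two solutions lies in $\mathcal H_{1/\rho}$. Now~\eqref{eq:stability} with
$\beta=1/\rho$ gives
\begin{equation}\label{eq:decay}
\|\wh x_k\|_{L^2}\le C_0\rho^k\|\wh x_0\|_{L^2}.
\end{equation}

\emph{Step 2: freezing the law.}
Fix points $\theta,\bar\theta$ and a law $m$. Let $(\Theta,\bar\Theta)$ equal
$(\theta,\bar\theta)$ and $(\bar\theta,\theta)$ with probability $\epsilon$
each. Otherwise let $\Theta=\bar\Theta$ be drawn from $m$. The two marginals
coincide and tend to $m$ as $\epsilon\downarrow0$. Dividing~\eqref{eq:mon} by
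$2\epsilon$ and passing to the limit shows that it holds pointwise when the law
argument is frozen. Step~1 therefore also applies to the \emph{frozen system},
in which $(m_k)$ is prescribed.

Take for $(m_k)$ the flow of a solution with $\xi_0=\xi$ and $x_0\sim\mu$. Let
$\theta^x$ be the frozen solution from the deterministic point $x$. It can be
constructed in the filtration of $(w,e)$ alone. It is Lipschitz in $x$
by~\eqref{eq:stability}, so it has a jointly measurable version. By Fubini's
theorem and uniqueness, the frozen solution from a random initial state $X$ is
$\theta^X$. In particular,
\[
m_k=\int\mathcal L(\theta^x_k\mid\G_{k-1})\,\mu(dx),
\]
and $\theta^X$ solves~\eqref{eq:system} whenever $X\sim\mu$. Hence $(m_k)$, as a
function of the common innovations, depends only on $(\xi,\mu)$. We may thus
enlarge $\F_{-1}$ to carry any coupling of initial laws. Define
\[
\vartheta(\xi,x,\mu)=\theta^x_0,\qquad
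(B,\Sigma,U)(\xi,x,\mu)=(b,\sigma,-f)(\xi,\theta^x_0,m_0).
\]

\emph{Step 3: the $W_1$ estimate.}
Let $\bar m$ be the flow for $(\bar\xi,\nu)$, and let $\Pi$ be a $W_1$-optimal
coupling of $\mu$ and $\nu$. Take $\bar x_0\sim\nu$. Let $\wt m_k$ be the
conditional law of $\theta_k^{\bar x_0}$, which is still computed with $\xi$ and
the frozen flow $m$. Then
\[
W_1(m_k,\wt m_k)\le
\int\E\big[|\theta_k^x-\theta_k^{\bar x}|\,\big|\,\G_{k-1}\big]\,\Pi(dx,d\bar x).
\]
Minkowski's inequality and the frozen form of~\eqref{eq:stability} give
\[
\|W_1(m,\wt m)\|_\rho\le\int\|\theta^x-\theta^{\bar x}\|_\rho\,\Pi(dx,d\bar x)
\le CW_1(\mu,\nu).
\]
Put $\delta=W_1(\mu,\nu)+|\xi-\bar\xi|$. Assumption~\ref{ass:lip} gives
$\E|\xi_k-\bar\xi_k|^2\le\delta^2$. Thus the frozen solution from $\bar x_0$ has
residual at most $C\delta$ in the full system with data $(\bar\xi,\bar x_0)$.
By~\eqref{eq:stability}, $\|W_1(\wt m,\bar m)\|_\rho\le C\delta$, and hence
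$\|W_1(m,\bar m)\|_\rho\le C\delta$. It follows that $\theta^x$ has residual at
most $C\delta$ in the frozen system for $(\bar\xi,\bar m)$. One more application
of~\eqref{eq:stability} yields
\[
|\vartheta(\xi,x,\mu)-\vartheta(\bar\xi,\bar x,\nu)|\le C(\delta+|x-\bar x|).
\]
Together with $W_1(m_0,\bar m_0)\le C\delta$, this gives the Lipschitz bounds
for $B,\Sigma,U$.

\emph{Step 4: restarting.}
Condition on $e_0,\ldots,e_{k-1}$. For almost every value, the shifted sequences
$(\theta_{k+j})_{j\ge0}$ and $(\theta^x_{k+j})_{j\ge0}$ correspond to solutions
of finite norm of the full and frozen systems with initial shock $\xi_k$ and
initial population law $\mu_k$. Uniqueness and Step~2 show that both are given
at time $k$ by $\vartheta(\xi_k,\cdot,\mu_k)$, evaluated at their own forward
states. This proves (ii) and identifies $X_k(x)$ with the first component of
$\theta_k^x$. The bounds~\eqref{eq:forget} follow from~\eqref{eq:decay}, applied
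to the full system with optimally coupled initial states and to the frozen
system.
\end{proof}

\subsection{Pathwise confinement and smoothing}
In this subsection and the next, shock sequences are arbitrary and deterministic
unless stated otherwise. We keep the notation $\mu_k$ and $X_k(x)$ for the
corresponding recursions. For $\bxi=(\xi_0,\ldots,\xi_{k-1})$ write
$T_{\bxi}=T_{\xi_{k-1}}\cdots T_{\xi_0}$. Fix an integer $\ell\ge1$ with
$C_0\rho^\ell\le1/2$.

\begin{lemma}\label{lem:confine}
Under Assumptions~\ref{ass:lip}, \ref{ass:mon} and~\ref{ass:noise}(i),
$\A_0\subset\K_{D'}$ for some $D'$. For every $\mu_0\in\A_0$ and every shock
sequence,
\begin{equation}\label{eq:confine}
|X_\ell(x)|\le\tfrac12|x|+C\Big(1+\sum_{j<\ell}|w_j|\Big).
\end{equation}
\end{lemma}

\begin{proof}
First let $\mu_0\in\mathcal P_2$ be arbitrary. Let $\mu_j^\circ$ and
$X_j^\circ(x)$ start from the same $\mu_0$ and $x$, but be driven by an
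independent copy of the innovations and of the random shock chain. Since $\Xi$
and $\Sigma$ are bounded, the Lipschitz bounds give by induction, for
$j\le\ell$,
\[
W_2(\mu_j,\mu_j^\circ)\le C,\qquad
|X_j(x)-X_j^\circ(x)|\le C\Big(1+\sum_{i<j}\big(|w_i|+|w_i^\circ|\big)\Big).
\]
The constants do not depend on $\mu_0$ or $x$. Average over the independent
copy, and use~\eqref{eq:forget} with $\nu_0=\delta_0$ and $\bar x=0$. Linear
growth over $\ell$ steps bounds these two comparison solutions. We obtain
\[
\|\mu_\ell\|_2\le\tfrac12\|\mu_0\|_2+C,\qquad
|X_\ell(x)|\le\tfrac12|x|+C\Big(1+\|\mu_0\|_2+\sum_{j<\ell}|w_j|\Big).
\]
Now start in $\K_D$. The first inequality bounds $\|\mu_{i\ell}\|_2$ uniformly
in $i$ and in the shocks. The second then gives
$\|x_{(i+1)\ell}\|_{\rm sg}\le\frac12\|x_{i\ell}\|_{\rm sg}+C$ for
$x_k=X_k(x_0)$. Linear growth covers the intermediate times. All reachable laws
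thus lie in some $\K_{D'}$, which is $W_2$-compact. This proves both claims.
\end{proof}

For a signed measure $\varpi$ with Fourier transform $\mathfrak F\varpi$, define
\[
\|\varpi\|_{(\gamma)}=\int e^{\gamma|x|^2}\,d|\varpi|,\qquad
\|\varpi\|_{\rm sm}=\|\varpi\|_{(2\gamma)}
+\sup_{\omega\in\R^n}e^{\kappa|\omega|^2/4}|\mathfrak F\varpi(\omega)|.
\]
Note that $W_1(\mu,\nu)\le\int|x|\,d|\mu-\nu|\le C\|\mu-\nu\|_{(\gamma)}$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{ass:lip}--\ref{ass:noise} there is
$\gamma\in(0,1/{D'}^2]$ such that
\[
\|T_{\bxi}\mu-T_{\bar\bxi}\nu\|_{\rm sm}
\le C\big(\|\mu-\nu\|_{(\gamma)}+|\bxi-\bar\bxi|\big)
\]
for all $\mu,\nu\in\A_0$ and $\bxi,\bar\bxi\in\Xi^\ell$.
\end{lemma}

\begin{proof}
Let $\delta$ be the bracket on the right. Let $\mu_j,\nu_j$ be the two flows,
and let $P_j,\bar P_j$ be their Gaussian transition kernels. Then
\begin{equation}\label{eq:telescope}
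\mu_\ell-\nu_\ell=(\mu-\nu)P_0\cdots P_{\ell-1}
+\sum_{j<\ell}\nu_j(P_j-\bar P_j)P_{j+1}\cdots P_{\ell-1}.
\end{equation}
By~\eqref{eq:confine},
$2\gamma|X_\ell(x)|^2\le\gamma|x|^2+C\gamma(1+\sum_{j<\ell}|w_j|^2)$. For small
$\gamma$ this gives $\E e^{2\gamma|X_\ell(x)|^2}\le Ce^{\gamma|x|^2}$. Hence the
first term of~\eqref{eq:telescope} has $\|\cdot\|_{(2\gamma)}$-norm at most
$C\delta$.

We have $W_1(\mu_j,\nu_j)\le C\delta$ for $j\le\ell$. By
Proposition~\ref{prop:feedback}(ii) and the boundedness of $\Sigma$, the means
and covariances of $P_j(x,\cdot)$ and $\bar P_j(x,\cdot)$ differ by at most
$C\delta$, uniformly in $x$. Interpolate both linearly in $t\in[0,1]$. Let $p_t$
be the resulting Gaussian density and $B_t$ its mean. Its covariance lies
between $\kappa I$ and $CI$, so differentiation gives
\begin{equation}\label{eq:gauss}
|\partial_tp_t(u)|\le C\delta\big(1+|u-B_t|^2\big)p_t(u),\qquad
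|\partial_t\mathfrak Fp_t(\omega)|\le C\delta\big(1+|\omega|^2\big)
e^{-\kappa|\omega|^2/2}.
\end{equation}
All the means grow at most linearly in the state. The $j$th summand
in~\eqref{eq:telescope} therefore has $\|\cdot\|_{(2\gamma)}$-norm at most
\[
C\delta\,\E\Big[\big(1+|w_j|^2\big)
\exp\Big(C'\gamma\Big(1+|X|^2+\sum_{j\le i<\ell}|w_i|^2\Big)\Big)\Big].
\]
Here $X\sim\nu_j\in\K_{D'}$ is independent of the innovations, and $C'$ does not
depend on $\gamma$. For small $\gamma$ this is at most $C\delta$.

It remains to bound the Fourier transforms. For $j=\ell-1$ use the second
inequality in~\eqref{eq:gauss}. Every other term of~\eqref{eq:telescope} has the
form $\varpi P_{\ell-1}$ with $|\varpi|(\R^n)\le C\delta$, so its transform is
bounded by $C\delta e^{-\kappa|\omega|^2/2}$.
\end{proof}

\subsection{Entropy of the reachable laws}
\begin{lemma}\label{lem:ball}
For $J\ge1$, the unit ball of $\|\cdot\|_{\rm sm}$ is covered by at most
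$\exp(CJ^{n+1})$ sets of $\|\cdot\|_{(\gamma)}$-diameter at most $e^{-J}$.
\end{lemma}

\begin{proof}
An element of the ball has an integrable Fourier transform, hence a density $u$.
For $R\ge1$, let $u^{\rm per}=\sum_{v\in\mathbb Z^n}u(\cdot+2Rv)$. Then
\[
\int_{|x|>R}e^{\gamma|x|^2}|u|\,dx\le e^{-\gamma R^2},\qquad
\int_{|x|\le R}e^{\gamma|x|^2}|u-u^{\rm per}|\,dx
\le e^{\gamma R^2}\int_{|x|>R}|u|\,dx\le e^{-\gamma R^2}.
\]
The Fourier coefficients of $u^{\rm per}$ are
$(2R)^{-n}\mathfrak Fu(\pi v/R)$. Let $u_M$ be its Fourier sum over
$|v|\le MR^2$, multiplied by the indicator of $\{|x|\le R\}$. We obtain
\begin{align*}
\|u-u_M\|_{(\gamma)}
&\le2e^{-\gamma R^2}+e^{\gamma R^2}\sum_{|v|>MR^2}e^{-\kappa\pi^2|v|^2/(4R^2)}\\
&\le2e^{-\gamma R^2}+CR^ne^{(\gamma-\kappa\pi^2M^2/8)R^2}.
\end{align*}
For a large fixed $M$ this is at most $Ce^{-\gamma R^2}$. Taking $R^2$ to be a
large multiple of $J$ makes it at most $e^{-J}/4$. The approximants $u_M$ lie in
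the ball of radius $2$ of a real normed space of dimension at most $CJ^n$. By
volume comparison, that ball is covered by $(1+16e^J)^{CJ^n}$ balls of radius
$e^{-J}/4$. Doubling their radii gives the required cover.
\end{proof}

\begin{lemma}\label{lem:entropy}
Under Assumptions~\ref{ass:lip}--\ref{ass:noise}, the following holds with
$\zeta=1+1/n$ and constants $C_1,c_1>0$, for every $j\ge1$:
\begin{equation}\label{eq:cover}
\text{$\A_j$ is covered by at most $\exp(C_1j^{1+\zeta})$ sets of
$W_1$-diameter at most $C_1e^{-c_1j^\zeta}$.}
\end{equation}
Under the hypotheses of Theorem~\ref{thm:binary} it holds with $\zeta=1$.
\end{lemma}

\begin{proof}
Fix $J\ge1$. Let $N_i$ be the least number of subsets of $\A_{i\ell}$ of
$\|\cdot\|_{(\gamma)}$-diameter at most $4e^{-iJ}$ that cover it. Then $N_0=1$,
since $\gamma\le1/{D'}^2$. Cover $\Xi^\ell$ by at most $Ce^{q\ell iJ}$ sets of
diameter at most $e^{-iJ}$. By Lemma~\ref{lem:smooth}, the image under
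$(\bxi,\mu)\mapsto T_{\bxi}\mu$ of the product of two covering sets lies in a
translate of the $\|\cdot\|_{\rm sm}$-ball of radius $Ce^{-iJ}$. Apply
Lemma~\ref{lem:ball} with $J$ increased by a constant. It covers this image by
$\exp(CJ^{n+1})$ sets of diameter at most $4e^{-(i+1)J}$. Therefore
\[
\log N_{i+1}\le\log N_i+C\big(iJ+J^{n+1}\big),\qquad\text{so}\qquad
\log N_i\le C\,iJ\,(i+J^n).
\]
The terms $i$ and $J^n$ measure the length of the history and the spatial
resolution. Balance them by taking $i=\lfloor j/\ell\rfloor$ and $J=j^{1/n}$.
Since $\A_j\subset\A_{i\ell}$, this gives~\eqref{eq:cover} with $\zeta=1+1/n$.

In the contractive case, each element of $\A_j$ is within $C\rho_1^j$ of
$T_{\bxi}\delta_0$ for some $\bxi\in\Xi^j$; we may assume $\rho_1>0$. The map
$\bxi\mapsto T_{\bxi}\delta_0$ is Lipschitz for the maximum norm, uniformly in
$j$. A grid of mesh $\rho_1^j$ in $\Xi^j$ has at most $\exp(Cj^2)$ cells. This
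gives~\eqref{eq:cover} with $\zeta=1$.
\end{proof}

\subsection{Completion of the upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove~\eqref{eq:main} with remainder $e^{-cr^\zeta}$
whenever~\eqref{eq:cover} holds with $\zeta\in[1,2]$ and
$\A_0\subset\K_{D'}$. This also covers Theorem~\ref{thm:binary}.

\emph{Step 1: the metric of the test functions.}
By~\eqref{eq:test}, $\int\varphi\,d(\mu-\nu)$ is centered Gaussian with variance
\[
\|\mu-\nu\|_*^2=\sum_{l,v}4^{-2(n+1)l}\Big(\int t_{l,v}\,d(\mu-\nu)\Big)^2
\le CW_1(\mu,\nu)^2 .
\]
Conversely, let $h$ be $1$-Lipschitz with $h(0)=0$, and put
$h_l=\sum_vh(2^{-l}v)t_{l,v}$. On $[-2^l,2^l]^n$ the tents form a partition of
unity, so $|h-h_l|\le C2^{-l}$ there. Outside this cube,
$|h-h_l|\le C|x|\le C2^{-l}|x|^2$. For $\mu,\nu\in\K_{D'}$, Kantorovich duality
thus gives
\[
W_1(\mu,\nu)\le C2^{-l}+C2^{(4n+3)l}\|\mu-\nu\|_*,\qquad l\ge0 .
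\]
H\"older's inequality and the bounded fourth moments give $W_2\le CW_1^{1/3}$
on $\K_{D'}$. Optimizing in $l$, we find
\begin{equation}\label{eq:metric}
W_2(\mu,\nu)\le C\|\mu-\nu\|_*^{1/(12n+12)}.
\end{equation}

\emph{Step 2: separating a net.}
Put $\delta_j=e^{-c_1j^\zeta}$. Form a net in $\A_j$ by choosing one law from
each set in~\eqref{eq:cover} that meets $\A_j$. Fix an integer $K$ with
$Kc_1/2\ge2C_1+1$. A standard normal variable lies in $[-t,t]$ with probability
at most $t$. Hence the probability that some pair $\mu,\nu$ of the net violates
\[
|S_{Kj}(\mu)-S_{Kj}(\nu)|_\infty\ge\delta_j^{1/2}\|\mu-\nu\|_*
\]
is at most $\exp(2C_1j^{1+\zeta})\,\delta_j^{Kj/2}\le e^{-j}$. By the
Borel--Cantelli lemma, almost surely no pair violates it for large $j$. The same
lemma gives $\operatorname{Lip}\varphi_i\le Ci$ for all $i$, with a finite
random $C$, because $\E\operatorname{Lip}\varphi<\infty$. Fix a realization with
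both properties.

Suppose $\mu,\nu\in\A_j$ and $|S_{Kj}(\mu)-S_{Kj}(\nu)|_\infty\le\delta_j$.
Passing to nearby net points gives, for large $j$,
\begin{equation}\label{eq:scale}
\|\mu-\nu\|_*\le C\delta_j+\delta_j^{-1/2}\big(\delta_j+Cj\delta_j\big)
\le C\delta_j^{1/4}.
\end{equation}
Since $\|\cdot\|_*$ is bounded on differences of laws, the final bound holds for
all $j$ after enlarging $C$.

\emph{Step 3: choosing the scale.}
Let $\mu,\nu\in\A_r$, $\Delta=|S_r(\mu)-S_r(\nu)|_\infty$ and
$j_*=\lfloor r/K\rfloor$. If $j_*=0$ or $\Delta>\delta_1$, the claim follows
from the boundedness of $\A_0$. Otherwise take the largest $j\le j_*$ with
$\Delta\le\delta_j$. Either $j=j_*\ge r/(2K)$, or
$\Delta>\delta_{j+1}\ge\delta_j^4$. In both cases~\eqref{eq:scale} gives
\[
\|\mu-\nu\|_*\le C\big(\Delta^{1/16}+e^{-cr^\zeta}\big).
\]
Together with~\eqref{eq:metric}, this proves~\eqref{eq:main}. The bound on
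$\mathcal N(\varepsilon)$ follows from~\eqref{eq:cover} with $j$ a large
multiple of $(\log(1/\varepsilon))^{n/(n+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure} and of the upper bound in
Theorem~\ref{thm:binary}]
Put $\varepsilon_r=e^{-cr^\zeta}$. A continuous surjection between compact
metric spaces has a Borel right inverse~\cite{FM}. Let
$\mathcal D:S_r(\A_r)\to\A_r$ be such an inverse of $S_r$. Define
\begin{gather*}
H(\xi,s)=S_r\big(T_\xi\mathcal D(s)\big),\qquad
(\wt B,\wt\Sigma,\wt U)(\xi,x,s)=(B,\Sigma,U)\big(\xi,x,\mathcal D(s)\big),\\
\wt M(\xi,s)=\int\wt U(\xi,x,s)\,\mathcal D(s)(dx),
\end{gather*}
and extend these maps by zero for other $s$. Since $T_\xi\A_r\subset\A_r$, the
recursion~\eqref{eq:reduced} stays in $S_r(\A_r)$.

Put $\wt\mu_k=\mathcal D(s_k)$. The laws $\wt\mu_0$ and $\mu_0$ have the same
image under $S_r$, and so do $\wt\mu_j$ and $T_{\xi_{j-1}}\wt\mu_{j-1}$.
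By~\eqref{eq:main}, each of these pairs is at $W_2$-distance at most
$C\varepsilon_r$. Run the exact law dynamics from $\wt\mu_j$ at time $j$, and
compare consecutive restarts. The first bound in~\eqref{eq:forget}, applied
conditionally on $\G_{j-1}$, gives
\[
\|W_2(\mu_k,\wt\mu_k)\|_{L^2}\le C\varepsilon_r\sum_{j=0}^k\rho^{k-j}
\le C\varepsilon_r .
\]

Next let $(Z_k^j)_{k\ge j}$ follow the exact feedback~\eqref{eq:feedback}, with
the true flow $(\mu_k)$, from $Z_j^j=\wt x_j$. Then $Z_k^0=x_k$ and
$Z_k^k=\wt x_k$. The variables $Z_j^j$ and $Z_j^{j-1}$ result from one step
started at $\wt x_{j-1}$, with law arguments $\wt\mu_{j-1}$ and $\mu_{j-1}$
respectively. Hence $\|Z_j^j-Z_j^{j-1}\|_{L^2}\le C\varepsilon_r$. The second
bound in~\eqref{eq:forget}, applied conditionally on $\F_{j-1}$, gives
$\|Z_k^j-Z_k^{j-1}\|_{L^2}\le C\rho^{k-j}\varepsilon_r$. Summing over $j$ yields
$\|x_k-\wt x_k\|_{L^2}\le C\varepsilon_r$. The other two terms of
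$\mathcal E_k$ are controlled by the Lipschitz continuity of $U$.
\end{proof}

\section{Extremal First-Moment Systems}\label{sec:extremal}
\subsection{A family with computable response}
Let $d=n$ and $\Xi=[-1,1]$. The shocks $\xi_k$, $k\ge1$, are independent. Each
equals zero with probability $1/2$ and is otherwise uniform. Let $\mathbf e$ be
the first coordinate vector, and let $A=\operatorname{diag}(a_1,\ldots,a_n)$
with $0<a_i\le1/2$. Consider
\begin{equation}\label{eq:family}
b=Ax+\eta\,\xi\,g(\theta,m^x,m^y,m^z)\,\mathbf e,\qquad \sigma=I,\qquad
f=-\psi(x)\,\mathbf e .
\end{equation}
Here $(m^x,m^y,m^z)$ is the mean of $m$. The real functions $g,\psi$ and the
gradient $\nabla\psi$ are bounded and Lipschitz.

Assumptions~\ref{ass:lip} and~\ref{ass:noise}(i) are immediate. For $\eta=0$ and
$p_2=1$, the integrand in~\eqref{eq:mon} is at most
\[
C|\wh X||\wh Y|+\big(C-\tfrac34p_1\big)|\wh X|^2-|\wh Y|^2-|\wh Z|^2 .
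\]
For large $p_1$ this is at most $-\frac12|\wh\Theta|^2$. The term containing
$\eta$ changes the left side of~\eqref{eq:mon} by $O(\eta)\E|\wh\Theta|^2$.
Thus Assumption~\ref{ass:mon} holds, uniformly for small $\eta$.

By Proposition~\ref{prop:feedback}, $U=\psi(x)\mathbf e$ and
$B=Ax+\eta\xi\,\wt g(\xi,x,\mu)\mathbf e$, where
$\wt g=g(\vartheta,\int\vartheta\,d\mu)$ is bounded and Lipschitz uniformly for
small $\eta$. In particular,
$W_1(T_\xi\mu,T_\xi\nu)\le(\frac12+C\eta)W_1(\mu,\nu)$. Fix $\eta>0$ so small
that this constant is less than $1$. At the shock $\xi=0$,
\begin{equation}\label{eq:zero}
\vartheta(0,x,\mu)=\Big(x,\ \E[\psi(Ax+w_0)]\,\mathbf e,\
\mathbf e\,\E[\psi(Ax+w_0)w_0^\top]\Big).
\end{equation}
Let $(X_k)_{k\in\mathbb Z}$ be the stationary solution of $X_{k+1}=AX_k+w_k$,
with law $\mu^*$. Take $D$ so large that $\mu^*\in\K_D$. Since
$T_0\mu^*=\mu^*$, we have $\mu^*\in\A_\infty$. Put $g_0=\wt g(0,\cdot,\mu^*)$
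and
\begin{equation}\label{eq:hankel}
h_j=a_1^j\,\E\big[g_0(X_0)\,\partial_1\psi(X_{j+1})\big],\qquad
\mathsf H_N=(h_{i+j})_{0\le i,j<N}.
\end{equation}

\begin{lemma}\label{lem:borsuk}
Let $r<N$, and suppose the least singular value of $\mathsf H_N$ is at least
$\varsigma\in(0,1]$. Then every continuous $S:\A_\infty\to\R^r$ identifies two
laws at $W_1$-distance at least $c\varsigma^2/N$. Moreover,
$\mathfrak e_r\ge c\,2^{-N/2}\varsigma^2/N$.
\end{lemma}

\begin{proof}
For $t=(t_0,\ldots,t_{N-1})$ with $|t|\le1$, start the closed-loop recursion
from $X_{-N}$ at time $-N$. Apply the shock $t_j$ at time $-1-j$, and zero
shocks from time $0$ on. Denote the state by $X_k^t$, and its law at time $0$ by
$\mu^t$. Then $t\mapsto\mu^t$ is a continuous map into $\A_\infty$.

Since $g$ is bounded and $a_i\le1/2$, we have $|X_k^t-X_k|\le C|t|$ pathwise for
all $k$. The value of $\wt g$ used at time $k$ therefore differs from
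$g_0(X_k)$ by at most $C|t|$. For $i\ge0$ it follows that
\[
X_i^t-X_i=\eta\sum_{j<N}t_j\,a_1^{i+j}g_0(X_{-1-j})\,\mathbf e+O(|t|^2).
\]
Put $\Phi_i(t)=\E\psi(X_i^t)=\int\psi\,d(T_0^i\mu^t)$. Since $\nabla\psi$ is
bounded and Lipschitz, stationarity gives
\begin{equation}\label{eq:response}
\Phi_i(t)=\Phi_i(0)+\eta(\mathsf H_Nt)_i+O(|t|^2),\qquad 0\le i<N,
\end{equation}
with a constant independent of $i$ and $N$. Also
$|\Phi_i(t)-\Phi_i(t')|\le CW_1(\mu^t,\mu^{t'})$.

Let $\tau=c\varsigma/\sqrt N$ with $c$ small. By the Borsuk--Ulam theorem, a
continuous map from a sphere in $\R^N$ into $\R^r$, $r<N$, identifies two
antipodal points. So $S(\mu^t)=S(\mu^{-t})$ for some $t$ with $|t|=\tau$.
By~\eqref{eq:response}, some $i<N$ satisfies
\[
|\Phi_i(t)-\Phi_i(-t)|\ge2\eta\varsigma\tau/\sqrt N-C\tau^2\ge c\varsigma^2/N .
\]
This proves the first claim.

Now run any closure with statistic $S$ from $\mu^t$ and from $\mu^{-t}$, with
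$\xi_0=0$. The two runs produce the same forecast $\wt M(\xi_i,s_i)$. On the
event $\xi_1=\cdots=\xi_i=0$, which has probability at least $2^{-N}$, the true
conditional means of $y_i$ are $\Phi_i(\pm t)\mathbf e$. Hence one run has
$\mathcal E_i\ge c\,2^{-N/2}\varsigma^2/N$.
\end{proof}

\subsection{Gaussian innovations}
Let $\chi$ denote the projection of $\R$ onto $[-1,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w_k$ be standard Gaussian, so that Assumption~\ref{ass:noise} holds. Let
$a_1,\ldots,a_n$ be the reciprocals of the first $n$ primes, and take
\[
\psi(x)=\sin\big(x^1+\cdots+x^n-\pi/4\big),\qquad
g=\chi(z_{11})+\chi(m^z_{11}).
\]

\emph{Step 1: the response coefficients.}
Write $\psi_1=\partial_1\psi$, and let $P$ be the transition operator of
$(X_k)$. It is self-adjoint on $L^2(\mu^*)$, because the coordinates are
independent stationary Gaussian autoregressions. Gaussian integration by parts
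in~\eqref{eq:zero} gives $z_{11}=P\psi_1(x)\in[-1,1]$. Hence
$g_0=P\psi_1+\int\psi_1\,d\mu^*$, and
\[
h_j=a_1^j\Big(\E[\psi_1(X_0)\psi_1(X_{j+2})]+\big(\E\psi_1(X_0)\big)^2\Big).
\]
Put $v_i=(1-a_i^2)^{-1}$ and $v=\sum_iv_i$. The coordinate sums of $X_0$ and
$X_{j+2}$ are centered and jointly Gaussian, with variance $v$ and covariance
$\sum_iv_ia_i^{j+2}$. The identity
$2\cos(s-\pi/4)\cos(s'-\pi/4)=\cos(s-s')+\sin(s+s')$ therefore yields
\[
h_j=\tfrac12e^{-v}a_1^j\Big(1+\exp\sum_{i=1}^nv_ia_i^{j+2}\Big)
=\sum_{\mathbf l\in\mathbb N_0^n}c_{\mathbf l}\,u_{\mathbf l}^{\,j},
\]
where
\[
u_{\mathbf l}=a_1\prod_{i=1}^na_i^{l_i},\qquad
c_{\mathbf l}\ge\tfrac12e^{-v}\prod_{i=1}^n\frac{a_i^{2l_i}}{l_i!}>0 .
\]

\emph{Step 2: the least singular value.}
Let $N=J^n$ for an integer $J\ge1$, and let $I=\{0,\ldots,J-1\}^n$. For
$\mathbf l\in I$ we have $c_{\mathbf l}\ge e^{-CJ^2}$. By unique factorization,
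the $N$ nodes $u_{\mathbf l}\in(0,1)$, $\mathbf l\in I$, are distinct. They are
integer multiples of $(a_1\cdots a_n)^J$, so they are $e^{-CJ}$-separated. For
the polynomial $Q(u)=\sum_{j<N}t_ju^j$, Lagrange interpolation at these nodes
gives
\[
|t|\le\sum_j|t_j|\le N\big(2e^{CJ}\big)^{N-1}
\max_{\mathbf l\in I}|Q(u_{\mathbf l})|.
\]
Consequently, for a constant $C_2\ge1$,
\[
t^\top\mathsf H_Nt=\sum_{\mathbf l}c_{\mathbf l}Q(u_{\mathbf l})^2
\ge\varsigma_J|t|^2,\qquad \varsigma_J=\exp\big(-C_2J^{n+1}\big).
\]
Lemma~\ref{lem:borsuk} with $J=\lfloor r^{1/n}\rfloor+1$ proves the first two
assertions.

\emph{Step 3: entropy.}
By volume comparison, the ball of radius $\varsigma_J^4$ in $\R^N$ contains at
least $\varsigma_J^{-N}$ points that are $\varsigma_J^5$-separated. For two of
them, \eqref{eq:response} gives
\[
CW_1(\mu^t,\mu^{t'})\ge\eta\,\varsigma_J^6/\sqrt N-C\varsigma_J^8 .
\]
For large $J$ the corresponding laws are therefore more than $\varsigma_J^7$
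apart. Thus $\log\mathcal N(\varsigma_J^7)\ge C_2J^{2n+1}$. Given a small
$\varepsilon$, take the largest $J$ with $\varsigma_J^7\ge\varepsilon$. This
proves the last assertion.
\end{proof}

\subsection{Binary innovations}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:binary}]
Let $n=1$ and $a_1=1/4$, and let $w_k=\pm1$ with equal probabilities. Then
$X_k=\sum_{l\ge0}4^{-l}w_{k-1-l}$. The support of $\mu^*$ consists of the points
$x=\sum_{l\ge0}4^{-l}d_l(x)$ with digits $d_l(x)=\pm1$. Two such points whose
digits first differ at position $l$ are at least $4^{-l}$ apart. Hence
\[
\psi_1(x)=\sum_{l\in\{1,2,4,8,\ldots\}}4^{-l}d_l(x)
\]
is Lipschitz on the support. Extend it to a compactly supported Lipschitz
function on $\R$, and let $\psi$ be a primitive with $\psi\ge1$. Take
$g=\chi(2x)\tanh m^y$ in~\eqref{eq:family}. As checked above, this system
satisfies the hypotheses of Theorem~\ref{thm:binary}.

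On the support, $|x|\ge2/3$ and $\chi(2x)=d_0(x)$. By~\eqref{eq:zero},
$g_0(X_0)=c_*w_{-1}$ with $c_*=\tanh\int\psi\,d\mu^*>0$. The innovation $w_{-1}$
is digit $j+1$ of $X_{j+1}$ and is independent of the other digits.
Thus~\eqref{eq:hankel} becomes
\[
h_j=\frac{c_*}{4}\,16^{-j}\,\mathbf 1\big\{j+1\in\{1,2,4,8,\ldots\}\big\}.
\]
Let $N$ be the power of two in $(r,2r]$. Then
$\mathsf H_N=\frac{c_*}4\,\mathsf D\mathsf Z\mathsf D$, where
$\mathsf D=\operatorname{diag}(16^{-i})_{i<N}$ and $\mathsf Z$ has entries in
$\{0,1\}$. Moreover, $\mathsf Z_{ij}=1$ when $i+j=N-1$ and $\mathsf Z_{ij}=0$
when $i+j\ge N$. After its columns are reversed, $\mathsf Z$ is triangular with
unit diagonal. Back substitution bounds the entries of its inverse by $2^N$.
The least singular value of $\mathsf H_N$ is therefore at least $e^{-CN}$, and
Lemma~\ref{lem:borsuk} gives $\mathfrak e_r\ge e^{-Cr}$.
\end{proof}

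\section{Scope and Limitations}\label{sec:scope}
\emph{Worst-case optimality.} The lower bounds concern particular systems in the
class and the worst initial law in $\A_\infty$. The error in
Definition~\ref{def:closure} includes the forecast of the backward mean. Special
systems, such as linear ones, close with fewer statistics. No lower bound is
claimed for a typical law under the stationary regime.

\emph{Choice of moments.} The test functions are the random
series~\eqref{eq:test}. We do not show that power moments achieve the same rate.
The constants depend on $n$, $q$, $D$ and the model, and the prefactor also
depends on the draw of the test functions.

\emph{Use of the closure.} The closure is initialized with the true moments of a
law in $\A_r$ and then runs on the observed shocks. Its construction uses a
measurable selection and is not a numerical algorithm. We make no claim about
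the convergence of the Krusell--Smith iteration.

\emph{Model class.} Unbounded common shocks, unbounded diffusion, time-dependent
coefficients and state constraints are not treated. In particular, the
borrowing-constrained economy of~\cite{KS} is not covered.

\section{Conclusion}\label{sec:conclusion}
For Lipschitz, strictly monotone mean-field FBS$\Delta$Es with bounded
nonexpansive common shocks, Gaussian innovations and bounded elliptic diffusion,
the finite-dimensional structure of the linear theory survives approximately. In
the long run, order $(\log(1/\varepsilon))^{n/(n+1)}$ aggregate variables
suffice for accuracy $\varepsilon$, and some first-moment systems need that many.
For a scalar state this number is of order $\sqrt{\log(1/\varepsilon)}$. With
binary innovations, order $\log(1/\varepsilon)$ can be necessary. The
solvability argument uses only the first two moments of the innovations, whereas
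the optimal size of a feedback representation depends on their regularity.

\end{document}
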